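\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OU}{\mbox{\sc ou}}
\newcommand{\ROU}{\mbox{\sc rou}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}

\newenvironment{proof}{\par\normalfont\trivlist
 \item[\hskip\labelsep\bfseries Proof]\ignorespaces}{\hspace*{\fill}$\Box$\endtrivlist}

\begin{document}
\title{A note on the idle process of a reflected \\ Ornstein-Uhlenbeck process as a function of the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider reflected Ornstein-Uhlenbeck processes that differ only in their lower boundary, start at that boundary, and are driven by the same Brownian motion. We find the joint Laplace transform of any finite number of their idle processes at an independent exponential time. We then prove a functional central limit theorem in time and boundary level together, on compact sets, with an explicit covariance. The limit is continuously differentiable in the level. On compact intervals, the increments of its derivative are equivalent in law to an explicitly time-changed Brownian motion.
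\end{abstract}

\section{Introduction}

Reflected Ornstein-Uhlenbeck ($\ROU$) processes are the diffusion approximations of queues with reneging, see Ward and Glynn \cite{WG}, and of loss systems with many servers, see Srikant and Whitt \cite{SW}. The process that enforces the reflection measures idleness in the first case and lost traffic in the second. The position of the boundary represents the capacity of the system. To compare two capacities on the same input, one needs the joint behavior of the two idle processes.

Central limit theorems for a fixed system were obtained by Huang, Mandjes and Spreij \cite{HMS} for two-sided reflection, and by Mandjes and Spreij \cite{MS} for one-sided reflection. The latter note produces a limiting Brownian motion for every lower boundary $\ell$. We ask how these Brownian motions are related when the driving noise is the same for all $\ell$. What is their covariance, and how smoothly do they depend on $\ell$?

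\medskip
Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. For $\ell\in\rr$ consider
\[
\dd Y^\ell_t=(\alpha-\gamma Y^\ell_t)\,\dd t+\sigma\,\dd W_t+\dd L^\ell_t,\qquad Y^\ell_t\geq\ell,
\]
with $\gamma,\sigma>0$. The idle process $L^\ell$ is continuous and nondecreasing, starts at zero, and increases only when $Y^\ell=\ell$. Measuring time in units $1/\gamma$, and space from $\alpha/\gamma$ in units $\sigma/\sqrt{2\gamma}$, removes the three parameters. We therefore work with
\begin{equation}\label{eq:sde}
\dd Y^\ell_t=-Y^\ell_t\,\dd t+\sqrt2\,\dd W_t+\dd L^\ell_t,\qquad Y^\ell_0=\ell .
\end{equation}
Other initial values are discussed in Section~\ref{sec:other}.

There are three main results. Theorem~\ref{thm:law} is a product formula for the joint Laplace transform of $L^{\ell_1},\dots,L^{\ell_k}$ at an independent exponential time. Theorem~\ref{thm:fclt} is a central limit theorem for the field $(t,\ell)\mapsto L^\ell_t$ and its right derivative in $\ell$, uniformly on compact sets, with an explicit covariance. Theorem~\ref{thm:rough} shows that the limits at distinct boundaries are linearly independent, and that the derivative of the limit is locally Brownian in $\ell$. So the limit has one derivative in $\ell$ everywhere and a second one nowhere, although $L^\ell_t$ is convex in $\ell$ and the centering is analytic.

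We have not found these results in the literature, but they have close relatives. Moving the boundary in \eqref{eq:sde} amounts to changing the constant part of the drift. Without mean reversion, joint laws for ordered drifts are known from L\'evy-driven fluid networks, see Kella \cite{K} and D\c{e}bicki, Dieker and Rolski \cite{DDR}. We borrow from that work the use of nested zero sets to get a product formula. For reflected Brownian motions with negative drifts, however, the joint central limit theorem is degenerate, since every centered idle process equals $-\sigma W_t$ up to a tight term.

The discrete relative of our model is the loss system with ranked servers. Lemma~\ref{lemma:T} is a diffusion counterpart of the overflow formulas of Palm \cite{P} and Tak\'acs \cite{T}, which in addition keeps track of the idleness at other boundaries. Kuczura and Neal \cite{KN} studied the joint fluctuations of arrivals and overflows in loss systems, and Newell \cite{N} gave heavy-traffic approximations for ranked servers. Power series similar to ours describe hitting times of growth-collapse processes, see L\"opker and Stadje \cite{LS}.

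\medskip
Section~\ref{sec:prev} recalls the result of \cite{MS} and indicates why its proof does not give the covariance. Section~\ref{sec:law} derives the joint law. Section~\ref{sec:clt} contains the limit theorems, their versions for upper boundaries, and a coagulation equation for the busy periods.

\section{A previous result}\label{sec:prev}

Let $\phi$ be the standard normal density and $\bar\Phi$ its tail function. The invariant density of $Y^\ell$ is $\phi(y)/\bar\Phi(\ell)$, $y\geq \ell$. Put
\[
q_\ell=\frac{\phi(\ell)}{\bar\Phi(\ell)},\qquad
\tau_\ell^2=2\int_\ell^\infty\Big(\frac{q_\ell}{q_y}\Big)^2\frac{\phi(y)}{\bar\Phi(\ell)}\,\dd y .
\]
In our units, the result of Mandjes and Spreij \cite[Section 3]{MS} reads as follows.

\begin{proposition}\label{prop:MS}
For fixed $\ell$, the processes $(L^\ell_{nt}-q_\ell nt)/(\tau_\ell\sqrt n)$, $t\geq0$, converge weakly to a standard Brownian motion as $n\to\infty$.
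\end{proposition}

Their proof follows the martingale method of Zhang and Glynn \cite{ZG}. If $h_\ell'(y)=q_\ell/q_y$, then It\^o's formula gives
\[
L^\ell_t-q_\ell t=h_\ell(Y^\ell_t)-h_\ell(\ell)-\sqrt2\int_0^th_\ell'(Y^\ell_r)\,\dd W_r .
\]
For two boundaries one would need the long-run average of $h_\ell'(Y^\ell)h_m'(Y^m)$. This involves the invariant law of the degenerate diffusion $(Y^\ell,Y^m)$, of which the truncated normal laws are only the marginals.

We use the order structure of the family instead. Skorokhod's lemma, applied to $e^t(Y^\ell_t-\ell)$, gives
\begin{equation}\label{eq:max}
Y^\ell_t=\max_{0\leq r\leq t}\Big\{\ell e^{-(t-r)}+\sqrt2\int_r^te^{-(t-u)}\,\dd W_u\Big\}.
\end{equation}
This defines the processes for all $\ell$ at once. It shows that $\ell\mapsto Y^\ell_t$ is convex, with slopes in $[0,1]$. Hence, for $\ell\leq m$,
\begin{equation}\label{eq:nest}
0\leq Y^m_t-Y^\ell_t\leq m-\ell,\qquad\mbox{and}\qquad Y^\ell_t=\ell\ \Rightarrow\ Y^m_t=m .
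\end{equation}
By \eqref{eq:sde}, $L^\ell_t$ is convex in $\ell$ too. Writing a dot for the right derivative in $\ell$, we have
\begin{equation}\label{eq:dot}
\dot L^\ell_t=\dot Y^\ell_t-1+\int_0^t\dot Y^\ell_r\,\dd r .
\end{equation}

\section{The joint law}\label{sec:law}

For $\lambda>0$ define
\[
I_\lambda(y)=\int_0^\infty x^{\lambda-1}e^{-xy-x^2/2}\,\dd x,\qquad
\psi_\ell(\lambda)=\frac{I_{\lambda+1}(\ell)}{I_\lambda(\ell)} .
\]
We have $I_1(y)=1/q_y$ and $I_\lambda'=-I_{\lambda+1}$. Integration by parts gives $I_{\lambda+2}+yI_{\lambda+1}=\lambda I_\lambda$ and $I_2+yI_1=1$. Therefore
\begin{align}
\psi_\ell(\lambda)\big(\psi_\ell(\lambda+1)+\ell\big)&=\lambda, & \psi_\ell(1)+\ell&=q_\ell,\label{eq:rec}\\
\partial_\ell\psi_\ell(\lambda)&=\psi_\ell(\lambda)\big(\psi_\ell(\lambda)-\psi_\ell(\lambda+1)\big), & \dot q_\ell&=q_\ell\psi_\ell(1).\label{eq:ode}
\end{align}

Let $S^\ell_u=\inf\{t:L^\ell_t>u\}$. These stopping times are finite by Proposition~\ref{prop:MS}, and $S^\ell_0=0$ almost surely. By \eqref{eq:nest}, at time $S^\ell_u$ every $Y^m$ with $m\geq\ell$ is at its boundary. By the strong Markov property of $W$, the whole family $(Y^m)_{m\geq\ell}$ then starts afresh, independently of the past.

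Call a process $A$ \emph{$\ell$-admissible} if it is a finite sum $\sum_j\theta_jL^{m_j}$ with $\theta_j\geq0$ and $m_j\geq\ell$. For such $A$, the process $u\mapsto(S^\ell_u,A(S^\ell_u))$ is a bivariate subordinator. Define $\Psi^A_\ell$ by
\[
\ee\exp\big(-\lambda S^\ell_u-A(S^\ell_u)\big)=\exp\big(-u\Psi^A_\ell(\lambda)\big),\qquad\lambda\geq0 .
\]
The substitution $t=S^\ell_u$ and the identity $L^\ell(S^\ell_u)=u$ give, for $\lambda>0$ and $\theta\geq0$,
\begin{equation}\label{eq:pot}
\ee\int_0^\infty e^{-\lambda t-A_t}\,\dd L^\ell_t=\frac1{\Psi^A_\ell(\lambda)},\qquad
\Psi_\ell^{A+\theta L^\ell}=\Psi_\ell^A+\theta .
\end{equation}
Next let $\xi\geq0$ be continuous and adapted, and let $\Lambda_t$ be either $t$ or $L^m_t$ with $m\geq\ell$. Substituting $r=S^\ell_u$ and using the regeneration at $S^\ell_u$ for each $u$, we get
\begin{equation}\label{eq:comp}
\ee\int_0^\infty\!\xi_r\int_r^\infty\! e^{-\lambda t-A_t}\,\dd\Lambda_t\,\dd L^\ell_r
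=\ee\int_0^\infty\!\xi_re^{-\lambda r-A_r}\,\dd L^\ell_r\ \cdot\ \ee\int_0^\infty\! e^{-\lambda t-A_t}\,\dd\Lambda_t .
\end{equation}

The first assertion of the next lemma is the classical formula for an inverse local time.

\begin{lemma}\label{lemma:psi}
For $\lambda>0$ we have $\Psi^0_\ell(\lambda)=\psi_\ell(\lambda)\leq\sqrt\lambda+|\ell|$. For every $\ell$-admissible $A$, $\Psi^A_\ell(\lambda)=O(\sqrt\lambda)$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
We have $I_\lambda''-yI_\lambda'=\lambda I_\lambda$, and $I_\lambda$, $I'_\lambda$ are bounded on $[\ell,\infty)$. Apply It\^o's formula to $e^{-\lambda t}I_\lambda(Y^\ell_t)$, take expectations and let $t\to\infty$. This gives $I_\lambda(\ell)=I_{\lambda+1}(\ell)\,\ee\int_0^\infty e^{-\lambda t}\dd L^\ell_t$, so $\Psi^0_\ell=\psi_\ell$. In particular $\psi_\ell$ is increasing, and \eqref{eq:rec} yields $\psi_\ell(\lambda)(\psi_\ell(\lambda)+\ell)\leq\lambda$. The bound follows.

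Finally, apply $1-e^{-x-y}\leq(1-e^{-x})+(1-e^{-y})$ with $x=\lambda S^\ell_u$ and $y=A(S^\ell_u)$. Taking expectations, dividing by $u$ and letting $u\downarrow0$ gives $\Psi^A_\ell(\lambda)\leq\psi_\ell(\lambda)+\Psi^A_\ell(0)$.
\end{proof}

By the lemma, $S^\ell$ has no drift. So its L\'evy measure $\nu_\ell$ is nonzero, and
\begin{equation}\label{eq:LK}
\psi_\ell(\lambda)=\int_0^\infty(1-e^{-\lambda x})\,\nu_\ell(\dd x).
\end{equation}

For a positive function $\Psi$ with $\Psi(\lambda)=O(\sqrt\lambda)$, and for $s\geq0$, define
\[
(\TT_s\Psi)(\lambda)=\frac{F'(s)}{F(s)},\qquad\mbox{where}\quad
F(s)=\sum_{n=0}^\infty\frac{s^n}{n!}\prod_{j=0}^{n-1}\Psi(\lambda+j).
\]
The growth condition makes $F$ entire. The operator $\TT_s$ describes the effect of lowering the boundary by $s$.

\begin{lemma}\label{lemma:T}
If $\ell<m$ and $A$ is $m$-admissible, then $\Psi^A_\ell=\TT_{m-\ell}\Psi^A_m$ on $(0,\infty)$.
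\end{lemma}

\begin{proof}
Write $s=m-\ell$, $\Psi=\Psi^A_m$ and $V=Y^m-Y^\ell$. The noise cancels in $V$, so that $\dd(e^tV_t)=e^t(\dd L^m_t-\dd L^\ell_t)$, with $V_0=s$. By \eqref{eq:nest}, $V$ takes values in $[0,s]$ and equals $s$ on the support of $\dd L^\ell$. Thus, for $n\geq1$,
\begin{equation}\label{eq:Vn}
e^{nt}V_t^n=s^n+n\int_0^te^{nr}V_r^{n-1}\,\dd L^m_r-ns^{n-1}\int_0^te^{nr}\,\dd L^\ell_r .
\end{equation}
Put
\[
x_n=\ee\int_0^\infty e^{-\lambda t-A_t}V_t^n\,\dd L^m_t,\qquad
y=\ee\int_0^\infty e^{-\lambda t-A_t}\,\dd L^\ell_t .
\]
By \eqref{eq:pot}, $x_0=1/\Psi(\lambda)$ and $y=1/\Psi^A_\ell(\lambda)$. Also $x_n\leq s^nx_0$.

Integrate \eqref{eq:Vn} against $e^{-(\lambda+n)t-A_t}\dd L^m_t$ and take expectations. In the last two terms, interchange the integrals and use \eqref{eq:comp}, at the boundaries $m$ and $\ell$ respectively, with $\Lambda=L^m$ and with $\lambda+n$ in place of $\lambda$. The result is
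\[
\Psi(\lambda+n)\,x_n=s^n+nx_{n-1}-ns^{n-1}y .
\]
This also holds for $n=0$, without the last two terms. Let $c_n$ be the coefficient of $s^n$ in $F$. Since $c_n\Psi(\lambda+n)=(n+1)c_{n+1}$, we obtain
\[
(n+1)c_{n+1}x_n-nc_nx_{n-1}=c_ns^n-nc_ns^{n-1}y .
\]
Sum over $n\geq0$. The left-hand side telescopes, and $(n+1)c_{n+1}x_n\to0$ because $F$ is entire. Hence $F(s)=F'(s)y$, which is the claim.
\end{proof}

We can now give the joint law. By uniqueness of Laplace transforms and continuity in $t$, the formula determines the law of $(L^{\ell_1}_t,\dots,L^{\ell_k}_t)$ for every $t$.

\begin{theorem}\label{thm:law}
Let $\ell_1>\dots>\ell_k$ and $\theta_1,\dots,\theta_k\geq0$. Define
\[
\Psi_1=\psi_{\ell_1}+\theta_1,\qquad\Psi_i=\TT_{\ell_{i-1}-\ell_i}\Psi_{i-1}+\theta_i,\quad i=2,\dots,k .
\]
Then the idle processes of \eqref{eq:sde} satisfy, for $\lambda>0$,
\[
\int_0^\infty\lambda e^{-\lambda t}\,\ee\exp\Big(-\sum_{i=1}^k\theta_iL^{\ell_i}_t\Big)\dd t
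=\prod_{i=1}^k\Big(1-\frac{\theta_i}{\Psi_i(\lambda)}\Big).
\]
\end{theorem}

\begin{proof}
Let $A^i=\sum_{j\leq i}\theta_jL^{\ell_j}$. By Lemmas~\ref{lemma:psi} and~\ref{lemma:T}, \eqref{eq:pot} and induction, $\Psi_i=\Psi^{A^i}_{\ell_i}$. Put $r_i=\ee\int_0^\infty\lambda e^{-\lambda t-A^i_t}\dd t$, so that $r_0=1$. Insert
\[
\exp(-\theta_iL^{\ell_i}_t)=1-\theta_i\int_0^t\exp(-\theta_iL^{\ell_i}_r)\,\dd L^{\ell_i}_r
\]
into $r_i$ and interchange the integrals. Then \eqref{eq:comp}, with $A=A^{i-1}$, $\xi=\exp(-\theta_iL^{\ell_i})$ and $\Lambda_t=t$, gives $r_i=r_{i-1}-\theta_ir_{i-1}/\Psi_i(\lambda)$.
\end{proof}

\section{The central limit theorem and its limit}\label{sec:clt}

We first compute the covariance over one regeneration cycle and study it near the diagonal. The two limit theorems follow, and after them some consequences.

\subsection{Main results}

For $\ell,m\in\rr$ define
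\begin{equation}\label{eq:P}
\begin{split}
P(\ell,m)={}&\frac12\Big(\frac{q_m}{q_\ell}\tau_\ell^2+\frac{q_\ell}{q_m}\tau_m^2\Big)-q_\ell q_m\int_\ell^m\frac{\dd y}{q_y}\\
&+q_\ell^2\sum_{n=1}^\infty\frac{(m-\ell)^n}{n!}\,I_{n+1}(m)\sum_{j=1}^n\frac{I_j(m)}{I_{j+1}(m)},
\end{split}
\end{equation}
and let $C(\ell,m)=P(\ell\wedge m,\ell\vee m)$. Convergence of the series is shown in the proofs below.

\begin{lemma}\label{lemma:mom}
Let $\ell\leq m$ and $S=S^\ell_1$. Then $S$ and $L^m_S$ have moments of all orders, $\ee S=1/q_\ell$, $\ee L^m_S=q_m/q_\ell$, and
\[
q_\ell\,\ee\big[(1-q_\ell S)(L^m_S-q_mS)\big]=C(\ell,m).
\]
Moreover, $\tau_\ell^2=2q_\ell\psi_\ell'(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:LK}, $\psi_\ell$ is holomorphic on ${\rm Re}\,\lambda>0$, with bounded derivative on ${\rm Re}\,\lambda\geq1/2$. By \eqref{eq:rec} it extends holomorphically to a neighborhood of zero, with $\psi_\ell'(0)=1/q_\ell$ and $\psi_\ell''(0)=-2\psi_\ell'(1)/q_\ell^2$. Thus $\ee S=1/q_\ell$ and ${\rm Var}\,S=2\psi_\ell'(1)/q_\ell^2$. The process $L^\ell$ differs by at most one from the counting process of the renewal sequence $S^\ell_1,S^\ell_2,\dots$. Comparing the renewal central limit theorem with Proposition~\ref{prop:MS}, we find $\tau^2_\ell=q_\ell^3\,{\rm Var}\,S$. This proves the last assertion, and shows that
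\begin{equation}\label{eq:exp}
\psi_\ell(\lambda)=\frac\lambda{q_\ell}\Big(1-\frac{\tau_\ell^2}{2q_\ell^2}\lambda+O(\lambda^2)\Big).
\end{equation}

Let $s=m-\ell$ and $\Psi(\lambda,\theta)=-\log\ee\exp(-\lambda S-\theta L^m_S)$. Lemma~\ref{lemma:T} gives $\Psi(\cdot,\theta)=\TT_s(\psi_m+\theta)$, which is trivially true for $s=0$ as well. Written out, $\Psi=(\psi_m(\lambda)+\theta)Q$, where
\[
Q=\frac{H(s)}{1+(\psi_m(\lambda)+\theta)\int_0^sH(v)\,\dd v},\qquad
H(v)=\sum_{n=0}^\infty\frac{v^n}{n!}\prod_{j=1}^n\big(\psi_m(\lambda+j)+\theta\big).
\]
The $j$th factor is $O(\sqrt j)$, uniformly for complex $(\lambda,\theta)$ near the origin. So $\Psi$ extends holomorphically to a neighborhood of the origin. Consequently all moments are finite, and the cumulants can be read off from the derivatives of $\Psi$.

Let $H_0$ and $H_1$ be the values of $H$ and $\partial_\theta H$ at $\lambda=\theta=0$. Since $\prod_{j=1}^n\psi_m(j)=q_mI_{n+1}(m)$, Taylor's formula for the entire function $I_1$ gives $H_0(v)=q_m/q_{m-v}$. Likewise, $H_1(s)$ is $q_m$ times the series in \eqref{eq:P}. At the origin we thus have $Q=q_m/q_\ell$, whence $\ee L^m_S=q_m/q_\ell$, and
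\[
\partial_\theta Q=H_1(s)-\frac{q_m^2}{q_\ell}\int_\ell^m\frac{\dd y}{q_y},\qquad
\partial_\lambda Q=\frac{q_m}{q_\ell}\Big(\frac{\tau_m^2}{2q_m^2}-\frac{\tau_\ell^2}{2q_\ell^2}\Big).
\]
The second formula follows from \eqref{eq:exp}, because $Q=\psi_\ell(\lambda)/\psi_m(\lambda)$ for $\theta=0$. Finally, $-{\rm Cov}(S,L^m_S)=\partial_\lambda\partial_\theta\Psi=\partial_\lambda Q+\partial_\theta Q/q_m$ at the origin. Hence
\[
q_\ell\,\ee\big[(1-q_\ell S)(L^m_S-q_mS)\big]
=q_\ell^2\Big(\partial_\lambda Q+\frac{\partial_\theta Q}{q_m}\Big)+\frac{q_m}{q_\ell}\tau_\ell^2=P(\ell,m).
\]
\end{proof}

The behavior of $C$ at the diagonal is governed by
\begin{equation}\label{eq:rho}
\rho(\ell)=q_\ell\,\big(2\psi_\ell(1)-\psi_\ell(2)\big)\big(3\psi_\ell(1)-3\psi_\ell(2)+\psi_\ell(3)\big).
\end{equation}
By \eqref{eq:LK}, the two brackets are the integrals of $(1-e^{-x})^2$ and $(1-e^{-x})^3$ against $\nu_\ell$, so $\rho>0$. By \eqref{eq:rec}, $\rho(\ell)$ is a rational function of $\ell$ and $q_\ell$. For instance, $\rho(0)=\sqrt{\pi/2}\,(4/\pi-1)(10/\pi-3)$.

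\begin{lemma}\label{lemma:diag}
Let $\Omega=\{z\in\cc:I_1(z)\neq0\}$, an open set containing $\rr$. The function $P$ extends to a $C^\infty$ function on $\Omega\times\rr$ that is holomorphic in the first variable. There is a $C^\infty$ function $\tilde\rho$ on $\rr^2$, with $\tilde\rho(\ell,\ell)=\rho(\ell)$, such that
\begin{equation}\label{eq:diag}
C(\ell,m)=P(m,\ell)+\tfrac16\big((m-\ell)^+\big)^3\,\tilde\rho(\ell,m),\qquad\ell,m\in\rr .
\end{equation}
\end{lemma}

\begin{proof}
The functions $q_\ell=1/I_1(\ell)$ and $\tau_\ell^2=2q_\ell\psi'_\ell(1)$ are holomorphic on $\Omega$, and $1/q_\ell$ is entire. For the first claim it remains to consider $H_1(s)=\sum_{n\geq1}e_n(m)s^n/n!$. Here $e_n(m)$ is the sum of the $n$ products obtained by omitting one factor from $\psi_m(1)\cdots\psi_m(n)$. By \eqref{eq:ode}, its $r$th derivative is a signed sum of at most $n(2n+2r)^r$ products of $n+r-1$ factors $\psi_m(j)$, $j\leq n+r$. Each factor is at most $\sqrt{n+r}+|m|$. So the series and all its termwise derivatives converge locally uniformly for $(s,m)\in\cc\times\rr$. The first claim follows.

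The first term of \eqref{eq:P} is symmetric. With $s=m-\ell$, the sum of the other two is
\[
D(\ell,m)=q_\ell\Big(\frac{H_1(s)}{H_0(s)}-\int_0^sH_0(v)\,\dd v\Big).
\]
Write $u_j=\psi_m(j)$. Then
\begin{align*}
H_0(s)&=1+u_1s+\tfrac12u_1u_2s^2+O(s^3),\\
H_1(s)&=s+\tfrac12(u_1+u_2)s^2+\tfrac16(u_1u_2+u_1u_3+u_2u_3)s^3+O(s^4),
\end{align*}
and hence
\[
D(\ell,m)=q_\ell\Big(\tfrac12(u_2-2u_1)s^2+\tfrac16(3u_1^2-6u_1u_2+u_1u_3+u_2u_3)s^3+O(s^4)\Big).
\]
Now fix the midpoint $x$, so that $\ell=x-s/2$ and $m=x+s/2$, and write $v_j=\psi_x(j)$. By \eqref{eq:ode},
\[
q_\ell=q_x(1-\tfrac12v_1s)+O(s^2),\qquad u_j=v_j+\tfrac12v_j(v_j-v_{j+1})s+O(s^2).
\]
So $D$ has no term linear in $s$, and its coefficient of $s^3$ is $q_x/12$ times
\begin{multline*}
-3v_1(v_2-2v_1)+3v_2(v_2-v_3)-6v_1(v_1-v_2)+2(3v_1^2-6v_1v_2+v_1v_3+v_2v_3)\\
=6v_1^2-9v_1v_2+3v_2^2+2v_1v_3-v_2v_3=(2v_1-v_2)(3v_1-3v_2+v_3).
\end{multline*}
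Exchanging $\ell$ and $m$ changes the sign of $s$, so $P(\ell,m)-P(m,\ell)=\rho(x)s^3/6+O(s^4)$. By Taylor's theorem this smooth function equals $s^3\tilde\rho/6$, with $\tilde\rho$ as stated. This gives \eqref{eq:diag}.
\end{proof}

Define the centered and scaled field and its right derivative by
\[
G_n(t,\ell)=\frac{L^\ell_{nt}-q_\ell nt}{\sqrt n},\qquad
\dot G_n(t,\ell)=\frac{\dot L^\ell_{nt}-\dot q_\ell nt}{\sqrt n}.
\]
As $\dot G_n$ has jumps, weak convergence in the supremum norm is understood as in \cite{VW}.

We need the bracketing central limit theorem in its sequential form \cite[Theorems 2.5.6 and 2.12.1]{VW}. Let $\omega_1,\omega_2,\dots$ be i.i.d. Suppose that a class of square integrable functions $f$ can be covered by polynomially many (in $1/\varepsilon$) brackets $\{f:f_-\leq f\leq f_+\}$ with $\|f_+-f_-\|_2\leq\varepsilon$. Then $n^{-1/2}\sum_{i\leq nu}(f(\omega_i)-\ee f)$ converges weakly, in the supremum norm over $f$ and bounded $u$. The limit is centered Gaussian with covariance $(u\wedge u'){\rm Cov}(f,f')$, and its paths are continuous in $(u,f)$ for the $L^2$ distance.

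\begin{theorem}\label{thm:fclt}
Consider the family \eqref{eq:sde}, and let $T>0$ and $a<b$. As $n\to\infty$, $(G_n,\dot G_n)$ converges weakly to $(G,\dot G)$ in the supremum norm on $[0,T]\times[a,b]$. Here $G$ is a centered Gaussian field with
\[
\ee\,G(t,\ell)G(t',m)=(t\wedge t')\,C(\ell,m),
\]
and both $G$ and $\dot G=\partial_\ell G$ are continuous.
\end{theorem}

\begin{proof}
Put $S_i=S^a_i$, $\zeta_i=S_i-S_{i-1}$ and $Z_i(\ell)=\int_{S_{i-1}}^{S_i}\dot Y^\ell_t\,\dd t$ for $\ell\in[a,b]$. The pairs $(\zeta_i,Z_i)$ are i.i.d., and $Z_i$ is a nondecreasing function with values in $[0,\zeta_i]$. At time $S_i$ we have $Y^m=m$ for all $m\geq a$, so $\dot Y^\ell_{S_i}=1$. Hence \eqref{eq:dot} gives $\dot L^\ell_{S_i}=\sum_{j\leq i}Z_j(\ell)$. By Lemma~\ref{lemma:mom} and dominated convergence, $\ee Z_1(\ell)=\dot q_\ell/q_a=\dot q_\ell\,\ee\zeta_1$.

For $a\leq\ell\leq m\leq b$, the Cauchy-Schwarz inequality yields
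\[
\ee\big(Z_1(m)-Z_1(\ell)\big)^2\leq\big(\ee\zeta_1^3\big)^{1/2}\big(\ee(Z_1(m)-Z_1(\ell))\big)^{1/2}\leq{\rm const}\cdot\sqrt{m-\ell}.
\]
By monotonicity, the variables $Z_1(\ell)$ and $\zeta_1$ are therefore covered by $O(\varepsilon^{-4})$ brackets of size $\varepsilon$. It follows that
\begin{equation}\label{eq:sums}
\frac1{\sqrt n}\sum_{i\leq nu}(1-q_a\zeta_i)\qquad\mbox{and}\qquad
\frac1{\sqrt n}\sum_{i\leq nu}\big(Z_i(\ell)-\dot q_\ell\zeta_i\big)
\end{equation}
converge jointly, uniformly in $\ell\in[a,b]$ and bounded $u$, to a continuous centered Gaussian process.

Let $N_t=\max\{i:S_i\leq t\}$. Almost surely $N_{nt}/n\to q_at$, uniformly on $[0,T]$. Since the limit of \eqref{eq:sums} is continuous, we may substitute $u=N_{nt}/n$, which replaces $u$ by $q_at$ in the limit. By \eqref{eq:dot} and $|L^a_t-N_t|\leq1$, the resulting sums differ from $G_n(t,a)$ and $\dot G_n(t,\ell)$ by at most a constant times
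\[
n^{-1/2}\Big(1+\max_{i\leq N_{nT}+1}\zeta_i\Big).
\]
This tends to zero almost surely, because $\ee\zeta_1^2<\infty$. So $(G_n(\cdot,a),\dot G_n)$ has a continuous centered Gaussian limit. The identity
\[
G_n(t,\ell)=G_n(t,a)+\int_a^\ell\dot G_n(t,x)\,\dd x
\]
and the continuous mapping theorem give the asserted convergence.

To identify the covariance, note that $1-q_a\zeta_1+\int_a^m(Z_1(x)-\dot q_x\zeta_1)\,\dd x=L^m_{S_1}-q_mS_1$. So Lemma~\ref{lemma:mom} gives $\ee\,G(t,a)G(t',m)=(t\wedge t')C(a,m)$. The field $G_n$ does not depend on $a$, so for a given pair $\ell\leq m$ we may take $a=\ell$.
\end{proof}

The limits on different rectangles are consistent, and we regard $G$ as a field on $[0,\infty)\times\rr$. To describe its dependence on $\ell$ we use a theorem of Shepp \cite{Sh}. Consider a centered continuous Gaussian process on $[0,U]$ with covariance $u\wedge v-\int_0^u\int_0^vk$, where $k$ is symmetric and square integrable. If $1$ is not an eigenvalue of the integral operator with kernel $k$, then the law of the process is equivalent to Wiener measure.

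\begin{theorem}\label{thm:rough}
{\rm(i)} For distinct $\ell_1,\dots,\ell_k$, the matrix $(C(\ell_i,\ell_j))_{i,j}$ is nonsingular.

\noindent{\rm(ii)} Let $t>0$ and $a<b$, let $\rho$ be given by \eqref{eq:rho}, and let $B$ be a standard Brownian motion. Then the laws on $C[a,b]$ of
\[
\ell\mapsto\dot G(t,\ell)-\dot G(t,a)\qquad\mbox{and}\qquad\ell\mapsto B\Big(t\int_a^\ell\rho(x)\,\dd x\Big)
\]
are mutually absolutely continuous. In particular, almost surely, $\dot G(t,\cdot)$ is locally H\"older continuous of every order below $1/2$ and nowhere differentiable.
\end{theorem}

\begin{proof}
(i) If $\sum_ic_iG(1,\ell_i)=0$ almost surely, then $\sum_ic_iC(\ell_i,m)=0$ for all $m$. By \eqref{eq:diag}, the third derivative of this sum jumps by $c_i\rho(\ell_i)$ at $m=\ell_i$. Hence all $c_i$ vanish.

(ii) By scaling we may take $t=1$. By \eqref{eq:diag}, $C$ is twice continuously differentiable, and $\dot G(1,\cdot)$ has covariance $\partial_\ell\partial_mC$. Put $\kappa=\partial_\ell^2\partial_m^2P$ and $\bar\kappa(\ell,m)=\kappa(\ell\wedge m,\ell\vee m)$. Again by \eqref{eq:diag}, in the sense of distributions,
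\[
\partial_\ell^2\partial_m^2C=\rho(\ell)\,\delta(m-\ell)+\bar\kappa(\ell,m).
\]
So the process $\dot G(1,\cdot)-\dot G(1,a)$ has covariance
\begin{equation}\label{eq:inc}
\int_a^{\ell\wedge m}\rho(x)\,\dd x+\int_a^\ell\int_a^m\bar\kappa(x,y)\,\dd y\,\dd x .
\end{equation}
In the time scale $\int_a^\ell\rho$ this has the form in Shepp's theorem, with the bounded kernel $-\bar\kappa(x,y)/(\rho(x)\rho(y))$. Define
\[
(\mathcal Rf)(m)=\rho(m)f(m)+\int\bar\kappa(x,m)f(x)\,\dd x .
\]
It remains to show that $f=0$ whenever $f\in L^2[a,b]$ and $\mathcal Rf=0$ on $[a,b]$.

Extend such an $f$ by zero to $[a-1,b]$. On $L^2[a-1,b]$ the operator $\mathcal R$ is bounded and symmetric. It is also nonnegative, because by \eqref{eq:inc}, with $a-1$ in place of $a$, its quadratic form at a step function is a variance. Since $\langle f,\mathcal Rf\rangle=0$, we get $\mathcal Rf=0$ almost everywhere on $[a-1,b]$. On $(a-1,a)$ this says that
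\[
g(m):=\int_a^b\kappa(m,x)f(x)\,\dd x
\]
vanishes. By Lemma~\ref{lemma:diag}, $g$ is real analytic on $\rr$, so it vanishes everywhere. Subtracting $g$ from $\mathcal Rf$, we find for almost every $m\in[a,b]$ that
\[
\rho(m)f(m)+\int_a^m\big(\kappa(x,m)-\kappa(m,x)\big)f(x)\,\dd x=0 .
\]
The kernel is bounded, and $\rho$ is bounded away from zero on $[a,b]$. Gronwall's inequality gives $f=0$.
\end{proof}

\subsection{Other initial values and upper boundaries}\label{sec:other}

Suppose that $Y^\ell$ starts at $\ell+y_\ell$, with $y_\ell\geq0$. By Skorokhod's lemma, $\int_0^te^r\dd L^\ell_r$ is then replaced by $(\int_0^te^r\dd L^\ell_r-y_\ell)^+$. This lowers $L^\ell_t$ by at most $y_\ell$. Hence the convergence of $G_n$ to $G$ holds whenever $y_\ell$ is locally bounded in $\ell$. We make no claim about $\dot G_n$ in this generality.

For reflection at an upper boundary $d$, consider
\[
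\dd X^d_t=-X^d_t\,\dd t+\sqrt2\,\dd W_t-\dd U^d_t,\qquad X^d_t\leq d,\quad X^d_0=d,
\]
where the loss process $U^d$ increases only when $X^d=d$. Then $(-X^d,U^d)$ solves \eqref{eq:sde} with boundary $-d$ and noise $-W$. So $(U^d)_{d\in\rr}$ has the law of $(L^{-d})_{d\in\rr}$, and all three theorems carry over. In particular, the asymptotic covariance of $U^d$ and $U^{d'}$ is $C(-d,-d')$. Our method does not give the covariance of an idle process with a loss process, for which the nesting in \eqref{eq:nest} is not available.

\subsection{Busy periods}

The jumps of $S^\ell$ are the lengths of the busy periods, that is, of the excursions of $Y^\ell$ above $\ell$. The measure $\mu_\ell=q_\ell\nu_\ell$ counts them by length, per unit of time in the long run, and $\int x\,\mu_\ell(\dd x)=1$. By \eqref{eq:nest}, busy periods merge when the boundary is lowered. The measures $\mu_\ell$ then obey Smoluchowski's coagulation equation, in its Laplace form.

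\begin{proposition}
Let $K(x,y)=2-e^{-x}-e^{-y}$ and $f_\lambda(x)=1-e^{-\lambda x}$. For all $\ell\in\rr$ and $\lambda>0$,
\[
-q_\ell\frac{\dd}{\dd\ell}\int f_\lambda\,\dd\mu_\ell
=\frac12\iint\big(f_\lambda(x+y)-f_\lambda(x)-f_\lambda(y)\big)K(x,y)\,\mu_\ell(\dd x)\mu_\ell(\dd y).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:LK} and \eqref{eq:ode}, the left-hand side is $-q_\ell^2\psi_\ell(\lambda)(\psi_\ell(\lambda)+\psi_\ell(1)-\psi_\ell(\lambda+1))$. The integrand on the right is $-f_\lambda(x)f_\lambda(y)(f_1(x)+f_1(y))$. Since $f_\lambda f_1=f_\lambda+f_1-f_{\lambda+1}$, the two sides agree.
\end{proof}

The coagulation time $\int_\ell^0\dd y/q_y$ runs through all of $\rr$, so this solution is eternal. For reflected L\'evy processes with a varying drift, the corresponding result is due to Bertoin \cite{B}, and the kernel is $x+y$. The kernel $K$ is the continuous version of the solvable kernel of Calogero and Leyvraz \cite{CL}.

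The proposition also gives a reading of the factorization in \eqref{eq:rho}. By \eqref{eq:max}, $\dot Y^\ell_t=e^{-r}$ when the current busy period has age $r$. So by \eqref{eq:dot}, a completed busy period of length $x$ contributes $f_1(x)$ to $\dot L^\ell$. Formula \eqref{eq:rho} can be rewritten as
\[
\rho(\ell)=\frac1{2q_\ell}\iint\big(f_1(x+y)-f_1(x)-f_1(y)\big)^2K(x,y)\,\mu_\ell(\dd x)\mu_\ell(\dd y).
\]
This is the squared change of $\dot L^\ell$ at a merger, integrated against the merger rate of the coagulation equation.

\end{document}
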